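# A Short Proof of Exact Recovery for (β,γ)-Convex Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the exact recovery of $(\beta,\gamma)$-convex clusters from same-cluster queries. Bressan, Cesa-Bianchi, Lattanzi and Paudice (2021) showed that $k$ such clusters in an $n$-point metric space $X$ can be recovered deterministically, given one point of each, with $O(k^2\log n+k^2(6/\beta\gamma)^{\operatorname{dens}(X)})$ queries. We give a one-page proof of this theorem, with the same query bound and running time. It rests on one observation: the edges joining any two clusters all lie within $2/\gamma$ hops of each other. The theorem was stated for arbitrary semimetrics, and we show that in this generality it is false: $\Omega(\sqrt n)$ queries can be necessary when $k$, $\beta$, $\gamma$ and $\operatorname{dens}(X)$ are all constant. Our proof gives a corrected bound that holds for every semimetric.

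## 1 Introduction

We consider the active clustering problem of Ashtiani et al. (2016). An algorithm sees $n$ points and their distances, and must reconstruct a hidden partition into $k$ clusters by asking an oracle whether chosen pairs of points share a cluster. Bressan et al. (2021), henceforth BCLP, identified a condition called $(\beta,\gamma)$-convexity, under which logarithmically many queries suffice even for clusters that are far from convex in the Euclidean sense. The condition asks for convexity with a margin in the graph that joins points at distance at most $\varepsilon$. Given a seed point in each cluster, their main theorem recovers the clustering deterministically with
$$O\big(k^2\log n+k^2(6/\beta\gamma)^{\operatorname{dens}(X)}\big)\tag{1}$$
queries in time $O(k^2(n+m))$. Here $\operatorname{dens}(X)$ is the density dimension and $m$ is the number of finite distances.

Their proof isolates a cluster by repeatedly computing a *separator* and discarding the nodes on its far side. This may discard the seed of another cluster while keeping some of that cluster's points. A further routine must therefore find new seeds by analysing the boundaries of earlier separators, and its cost must be amortized. The argument takes five routines, eight lemmas for correctness and query cost, and five more lemmas for the running time.

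### Our contributions

We prove the same guarantees, from the same input, with one structural lemma and one short algorithm (Theorem 2). The lemma says that all edges between two given clusters are close together. So once we have found one of them, we can label its neighborhood and delete them all. After at most $\binom k2$ such rounds, the clusters are the connected components of the remaining graph. Since we delete edges rather than nodes, no seed is ever lost. We need no separators, no search for new seeds, and no amortization.

We also correct the scope of the theorem. BCLP state it for semimetrics, but their query count uses the triangle inequality, by assuming that a point within $t$ hops of $u$ is within distance $t\varepsilon$ of $u$. We show that the bound (1) is false for general semimetrics, whatever the algorithm (Theorem 6), so no proof can establish it in that form. We prove (1) for all metrics. For all semimetrics we prove correctness, the running time, and the bound obtained from (1) by replacing $(6/\beta\gamma)^{\operatorname{dens}(X)}$ with the packing number that it was meant to estimate. The counterexample is not part of the proof of Theorem 2.

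## 2 Related work

The closest work is BCLP, and we know of no other proof of their theorem. Besides the model, we take two ideas from them. The first is to label a neighborhood with one query per connected component at scale $\beta\varepsilon$, as in their routine MBS. The second is to test the convexity margin against a detour with two extra edges, which they do when analysing their routine FindNewSeed. They apply the detour to the boundary of a separator. We apply it symmetrically to two edges between the same pair of clusters, and this makes separators unnecessary.

Learning a cut by bisecting paths goes back at least to Afshani et al. (2007). The $S^2$ algorithm of Dasarathy et al. (2015) bisects paths and deletes the cut edges it finds. Its analysis groups these edges into *cut components*, and pays $\log n$ only once for a component whose edges are close together. Our algorithm follows this scheme. The bound for $S^2$ is linear in the number of boundary nodes, which can be $\Omega(n)$ here, as BCLP point out. Our observation is that the convexity margin forces each cut component into a small neighborhood, where the metric margin lets us label it all at once.

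Later work studies neighboring problems. Thiessen and Gärtner (2021) actively learn two geodesically convex classes without a margin, with bounds that involve treewidth and hull sets. Bressan et al. (2024) learn two classes that are closed under induced paths, also by finding one cut edge and querying near it. Neither result gives (1).

## 3 Preliminaries and notation

Let $X$ be a set of $n$ points with a *semimetric* $d$: a symmetric function with $d(x,x)=0$ and $d(x,y)\in(0,\infty]$ for $x\ne y$. It is a *metric* if it satisfies the triangle inequality. The input lists the $m$ finite distances as a weighted graph. The unweighted graph $G_X(r)$ on $X$ joins distinct points at distance at most $r$. For a graph $G$, we write $d_G(x,y)$ for the number of edges on a shortest path from $x$ to $y$.

Let $B(x,r)=\{y\in X: d(x,y)\le r\}$. The packing number $\mathcal M(K,r)$ is the size of a largest subset of $K$ whose pairwise distances exceed $r$. Set
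$$\mu(X)=\max_{x\in X,\ r>0}\mathcal M(B(x,r),r/2),\qquad \operatorname{dens}(X)=\log_2\mu(X).$$
We use the standard packing bound (Gottlieb et al., 2017), whose short proof is recalled in Appendix A:
$$\mathcal M(B(x,r),\eta r)\le(2/\eta)^{\operatorname{dens}(X)}\qquad\text{for }0<\eta<1.\tag{2}$$

**Definition 1 (BCLP).** Let $\beta,\gamma\in(0,1]$ and $\varepsilon>0$, and write $G=G_X(\varepsilon)$. A partition $\mathcal C=(C_1,\dots,C_k)$ of $X$ is *$(\beta,\gamma)$-convex* at scale $\varepsilon$ if every $C_i$ satisfies:

1. *Connectedness:* $C_i$ induces a connected subgraph of $G$.
2. *Local metric margin:* $d(x,y)>\beta\varepsilon$ whenever $x\in C_i$ and $y\notin C_i$.
3. *Geodesic convexity with margin:* for $x,y\in C_i$, every simple $x$–$y$ path in $G$ with at most $(1+\gamma)\,d_G(x,y)$ edges stays in $C_i$.

As in BCLP, the algorithm is given $\varepsilon,\beta,\gamma$ and a *seed* $s_i\in C_i$ for each $i$. A query $\mathrm{SCQ}(x,y)$ takes unit time and reveals whether $x$ and $y$ are in the same cluster.

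**Paper organization.** Section 4 gives the algorithm and proves its correctness and query bound. Section 5 bounds its running time. Section 6 gives the lower bound for semimetrics.

## 4 Exact recovery by deleting cut edges

Throughout, $G=G_X(\varepsilon)$. Define
$$N(u)=\{x\in X: d_G(u,x)<2/\gamma+1\},\qquad M=\max_{u\in X}\mathcal M(N(u),\beta\varepsilon).$$

**Theorem 2.** *Let $d$ be a semimetric and let $\mathcal C$ be $(\beta,\gamma)$-convex at scale $\varepsilon$. Algorithm 1 deterministically outputs $\mathcal C$ in time $O(k^2(n+m))$, using at most*
$$\binom k2\big(\lceil\log_2 n\rceil+M\big)$$
*queries. If $d$ is a metric, then $M\le(6/\beta\gamma)^{\operatorname{dens}(X)}$, so the bound (1) holds.*

### 4.1 Cut components have small diameter

For $i\ne j$, the *cut component* $E_{ij}=E_{ji}$ is the set of edges of $G$ between $C_i$ and $C_j$.

**Lemma 3.** *Let $(u,v),(x,y)\in E_{ij}$, with $u,x\in C_i$ and $v,y\in C_j$. Then $d_G(u,x)$ and $d_G(v,y)$ are both less than $2/\gamma$. In particular, $x,y\in N(u)$.*

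*Proof.* Both distances are finite by connectedness. By symmetry, assume that $\ell=d_G(u,x)\ge d_G(v,y)$. If $\ell=0$ we are done. Otherwise take a shortest path from $v$ to $y$, which lies in $C_j$ by convexity. Adding the edges $(u,v)$ and $(y,x)$ gives a simple path from $u$ to $x$ that leaves $C_i$ and has at most $\ell+2$ edges. The convexity margin of $C_i$ forces $\ell+2>(1+\gamma)\ell$, that is, $\ell<2/\gamma$. ∎

### 4.2 Recovering the clusters

Call the connected components of $G_X(\beta\varepsilon)$ *cells*. By the local metric margin, each cell lies within one cluster.

```
Algorithm 1: DeleteCuts

1  H := G, and compute the cells
2  for i = 1, ..., k do
3      while H has a path π from s_i to another seed do
4          bisect π to find an edge (u,v) of π with u ∈ C_i and v ∉ C_i
5          learn N(u) ∩ C_i, using one query for each cell that meets N(u)
6          delete from H all edges between N(u) ∩ C_i and N(u) \ C_i
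7      output the connected component of s_i in H
```

We call one execution of lines 4–6 a *round*.

**Lemma 4.** *A round can be carried out with at most $\lceil\log_2 n\rceil+M$ queries.*

*Proof.* The path $\pi$ starts in $C_i$ and ends outside $C_i$. Query a middle node against $s_i$, and keep the half that again starts in $C_i$ and ends outside it. After at most $\lceil\log_2 n\rceil$ such steps a single edge remains, as line 4 requires.

For line 5, pick one point of $N(u)$ from each cell that meets $N(u)$, and query it against $s_i$. Each answer holds for the whole cell. The chosen points lie in different cells, so their pairwise distances exceed $\beta\varepsilon$, and there are at most $M$ of them. ∎

**Lemma 5.** *Algorithm 1 performs at most $\binom k2$ rounds and outputs $C_1,\dots,C_k$.*

*Proof.* The edge $(u,v)$ found in a round is still in $H$ and belongs to some $E_{ij}$. By Lemma 3, every edge of $E_{ij}$ has both ends in $N(u)$, so none of them survives line 6. Hence different rounds find edges of different cut components, and there are at most $\binom k2$ rounds.

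No edge inside a cluster is ever deleted, so every cluster stays connected in $H$. Each connected component of $H$ is therefore a union of clusters. At line 7 the component of $s_i$ contains no other seed, so it equals $C_i$. ∎

*Proof of Theorem 2.* Lemmas 4 and 5 give correctness and the query count. If $d$ is a metric, then the triangle inequality and $2/\gamma+1\le3/\gamma$ give
$$N(u)\subseteq B(u,3\varepsilon/\gamma).\tag{3}$$
Now (2), with $r=3\varepsilon/\gamma$ and $\eta=\beta\gamma/3$, yields $M\le(6/\beta\gamma)^{\operatorname{dens}(X)}$. The running time is bounded in Section 5. ∎

## 5 Bound on the running time

Computing $G$ and the cells takes time $O(n+m)$. A round takes one breadth-first search in $H$ to find $\pi$, one bisection, one breadth-first search in $G$ to find $N(u)$, and one scan of the nodes and edges for lines 5 and 6. This is $O(n+m)$ per round. For each $i$, one last search in $H$ ends the while loop and produces the output. With at most $\binom k2$ rounds, the total is $O(k^2(n+m))$. This completes the proof of Theorem 2.

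## 6 A lower bound for semimetrics

We used the triangle inequality only for (3), so (1) holds for every semimetric that satisfies (3). Weaker inclusions give similar bounds. For instance, suppose that $d$ is the square of a metric, as the cosine and Pearson dissimilarities are. Then $N(u)\subseteq B(u,9\varepsilon/\gamma^2)$, and (2) gives $M\le(18/\beta\gamma^2)^{\operatorname{dens}(X)}$.

BCLP use inclusions of the form (3) when counting the queries of their routines ClusterSeparator and FindNewSeed. The next theorem shows that some hypothesis of this kind is necessary.

**Theorem 6.** *For arbitrarily large $n$ there are an $n$-point semimetric space $X$, with finite distances and $\mu(X)\le9$, and a distribution over its $(\frac12,\frac13)$-convex $2$-clusterings at scale $1$, such that the following holds. Any algorithm, even a randomized one, that recovers the clustering with probability at least $\frac12$ makes $\Omega(\sqrt n)$ queries in the worst case. This is so even if it is given $\varepsilon,\beta,\gamma$ and the seeds.*

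On these instances (1) would be $O(\log n)$. The construction has $\Theta(\sqrt n)$ points within two hops of a seed, any one of which can change cluster by itself. The proof is in Appendix B.

## Appendix A. Supplementary material for Section 3

*Proof of (2).* Write $\mu=\mu(X)$ and $t=\lceil\log_2(1/\eta)\rceil\ge1$. In any ball of radius $r$, a maximal subset with pairwise distances above $r/2$ has at most $\mu$ points. By maximality, the balls of radius $r/2$ around these points cover the original ball. Applying this $t-1$ times covers $B(x,r)$ by at most $\mu^{t-1}$ balls of radius $r/2^{t-1}$. Since $\eta r\ge r/2^t$, each of these contains at most $\mu$ points with pairwise distances above $\eta r$. The total is at most $\mu^t\le(2/\eta)^{\operatorname{dens}(X)}$. ∎

## Appendix B. Supplementary material for Section 6

*Proof of Theorem 6.* Fix $q\ge3$. The set $X$ has points $a_i$ and $z_i$ for each $i\in[q]$, and a point $w_{ij}=w_{ji}$ for each pair $i\ne j$. Thus $n=2q+\binom q2$. Let
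$$A=\{a_1,\dots,a_q\},\qquad W_i=\{w_{ij}:j\ne i\},$$
and call $A,W_1,\dots,W_q$ the *blocks*. Let $G$ be the graph obtained by making each block a clique and joining each $z_i$ to $a_i$ and to all of $W_i$. Identify $X$ with $\{1,\dots,n\}$ in any way, and for $x\ne y$ set
$$d(x,y)=\begin{cases}2^{\max(x,y)-n-1}&\text{if $x$ and $y$ share a block,}\\ 1&\text{if $(x,y)$ is an edge of $G$ incident to some $z_i$,}\\ 2^{\max(x,y)}&\text{if $(x,y)$ is not an edge of $G$.}\end{cases}$$
Distances within a block are at most $\frac12$, and $G_X(1)=G$.

For $t\in[q]$, let $\mathcal C^t$ be the clustering with $C_1=A\cup\{z_t\}$ and $C_2=X\setminus C_1$. We draw $t$ uniformly at random. The seeds are $a_1$ and $w_{12}$ for every $t$.

**Density.** Let $P\subseteq B(x,r)$ have pairwise distances above $r/2$. We count the points of $P\setminus\{x\}$ according to the three cases in the definition of $d$.

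Suppose that three of them, $y_1<y_2<y_3$, all lie in one block containing $x$, or are all non-adjacent to $x$. Put $c=2^{-n-1}$ in the first case and $c=1$ in the second. Then
$$d(y_1,y_2)\le c\,2^{y_2}\le\tfrac12\,c\,2^{y_3}\le\tfrac12\,d(x,y_3)\le r/2,$$
a contradiction. As $x$ lies in at most two blocks, these two cases account for at most $2\cdot2+2=6$ points.

The remaining points are at distance exactly $1$ from $x$, and there are at most two of them. If $x=a_i$ or $x=w_{ij}$, this is clear from $G$. If $x=z_i$, they lie in $\{a_i\}\cup W_i$ and can exist only when $r\ge1$, in which case $P$ has at most one point of $W_i$. Counting $x$ itself, we get $|P|\le9$.

**Convexity.** Each cluster of $\mathcal C^t$ induces a subgraph of diameter at most $2$, which gives connectedness. Indeed, in $C_1$ the point $a_t$ is adjacent to all others. Each point of $C_2$ lies in one of the cliques $W_i\cup\{z_i\}$, and the $i$-th and $j$-th of these cliques share the point $w_{ij}\in C_2$.

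Each block lies within a cluster, so points of different clusters are at distance at least $1>\frac12$. This is the local metric margin.

Now let $x,y$ be in the same cluster. Since $d_G(x,y)\le2$, an $x$–$y$ path with at most $\frac43d_G(x,y)$ edges is a shortest path. It can therefore leave the cluster only through an outside point with two non-adjacent neighbors in the cluster. No such point exists: the neighbors of $z_t$ in $C_2$ form the clique $W_t$, and every other point has at most one neighbor in the opposite cluster. So $\mathcal C^t$ is $(\frac12,\frac13)$-convex at scale $1$. No smaller scale works, since $z_t$ would be isolated.

**Queries.** Consider a deterministic algorithm that makes at most $Q$ queries, and answer them according to the partition $(A,X\setminus A)$. These queries involve at most $2Q$ of the points $z_i$. If $z_t$ is not among them, the algorithm receives the same answers under $\mathcal C^t$ and gives the same output. That output is correct for at most one such $t$, so the algorithm succeeds with probability at most $(2Q+1)/q$. Averaging over the random bits gives the same bound for randomized algorithms. Success probability $\frac12$ thus requires $Q\ge q/4-\frac12=\Omega(\sqrt n)$. ∎
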